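# A sharp restricted isometry order for singular value half thresholding with a fixed regularization parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The singular value half thresholding (SVHT) algorithm of Peng, Zhang and Yi treats the matrix $\ell_p$ penalty by local 1/2 approximation. It was proposed in the expectation that it finds solutions of lower rank than the iterative reweighted $\ell_1$ (IRL$_1$) method, under weaker conditions. We show that in the worst case it needs a stronger restricted isometry condition, and we determine how much stronger. We consider noiseless least squares, $0<p\le 1/2$, a fixed regularization parameter $\lambda$, a step size below $1/L_f$, and smoothing vectors ordered so that the closed-form iteration is valid. For every $s$ and $\delta\in(0,1)$, we construct an operator with restricted isometry constant $\delta_s\le\delta$ and a rank-one matrix of unit norm with the following property. If $\lambda\le c(p,\delta)s^{-(5-p)/2}$, then SVHT started near the least-norm solution keeps rank above $s$ and error at least $\sqrt\delta/4$, for all such step sizes and smoothing vectors. A recovery guarantee from every initial point, with a two-stage smoothing rule and constants depending on $p$ and the step size, shows that the exponent is sharp. IRL$_1$ has the same guarantee for every $\lambda$ under restricted isometry of order proportional to the rank.

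**Keywords** Low-rank matrix recovery; $\ell_p$ regularization; singular value half thresholding algorithm; restricted isometry property; lower bound

**MSC(2010)** 90C26 · 65K05 · 15A83

## 1 Introduction

This paper concerns the recovery of a matrix $M\in\mathbb R^{m\times n}$ of rank at most $r$ from exact measurements $b=\mathcal A(M)$ through the $\ell_p$ regularized problem

$$\min_{X\in\mathbb R^{m\times n}}F(X)=f(X)+\lambda\|X\|_p^p,\qquad f(X)=\tfrac12\|\mathcal A(X)-b\|^2 .\tag{1.1}$$

Here $\mathcal A$ is linear, $\lambda>0$, $0<p<1$ and $\|X\|_p^p=\sum_i\sigma_i^p(X)$. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, $\|\cdot\|_*$ the nuclear norm, and $L_f$ the largest eigenvalue of $\mathcal A^*\mathcal A$.

Global minimizers of (1.1) have good recovery properties. If $\mathcal A$ has the restricted isometry property (RIP) [15] of order a large multiple of $r$, they lie within $O(\sqrt r\,\lambda^{1/(2-p)})$ of $M$; see [7,16] for bounds of this type. Since (1.1) is nonconvex, it is a separate question whether an algorithm attains this accuracy.

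Several algorithms for (1.1) take the form

$$X^{k+1}\in\arg\min_X\Big\{\frac L2\Big\|X-\Big(X^k-\frac1L\nabla f(X^k)\Big)\Big\|^2+\frac{\lambda p}{\theta}\sum_i\big(\sigma_i^\theta(X^k)+\epsilon_i^k\big)^{\frac p\theta-1}\sigma_i^\theta(X)\Big\}\tag{1.2}$$

with $p\le\theta\le1$. The case $\theta=1$ is IRL$_1$ [9], and $\theta=p$ is the proximal gradient iteration of [12,13]. The case $\theta=1/2$ is the SVHT algorithm of Peng, Zhang and Yi [14], which uses the half thresholding function of [19]. A related scheme for vectors was proposed in [4].

For $p\le1/2$, it is shown in [14] that accumulation points of SVHT are stationary. Convergence rates, rank identification and convergence to local minimizers have been studied for related methods [17,18,20]. Such results do not say whether the output is close to $M$. Recovery guarantees are available for thresholding methods that decrease $\lambda$ from a large value or truncate the iterates [6,8], but SVHT as formulated in [14] does neither. Its motivation, given in [14, Section 1], is that a concave local approximation should yield lower rank than a linear one under weaker conditions.

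We settle this comparison in terms of the order of the RIP. Put

$$\omega=\frac{3-p}{2}+\frac1{2(1-\theta)},\qquad \alpha=\frac{2-p}{\omega}=\frac{2(2-p)(1-\theta)}{(3-p)(1-\theta)+1},\tag{1.3}$$

with $\alpha=0$ for $\theta=1$. Let $\tau=\lambda^{1/(2-p)}$ and $\mu\ge\max\{\|M\|_*/r,\tau\}$. Suppose that $L>L_f$ and that the restricted isometry constant satisfies

$$\delta_s\le\tfrac12\quad\text{for some}\quad s\ge Cr(\mu/\tau)^\alpha,\tag{1.4}$$

where $C=C(p,\theta,L)$. Theorem 4.3 shows that (1.2) with a two-stage smoothing rule then attains error $O(\sqrt r\,\tau)$ from every initial point. Our main result, Theorem 3.3, shows that for $\theta<1$ no choice of ordered smoothing vectors allows a smaller exponent $\alpha$. This holds even if $r=1$, $\delta_s$ is arbitrarily small, and $X^0$ is the least-norm solution.

| Method | $\theta$ | Exponent $\alpha$ |
|---|---|---|
| Proximal gradient | $p$ | $(2-2p)/(2-p)$ |
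| SVHT ($p\le1/2$) | $1/2$ | $(4-2p)/(5-p)$ |
| IRL$_1$ | $1$ | $0$ |

Thus a more concave local approximation needs a stronger condition. On our example, for large $s$ and all small $\lambda$, IRL$_1$ returns a rank-one matrix with error $O(\lambda)$, whereas SVHT keeps rank at least $n-1$. Tuning $\lambda$ does not remove the loss. For rank-one matrices and $L_f\le2$, the best relative error that SVHT can guarantee from all initial points under RIP of order $s$ is $\Theta(s^{-(5-p)/2})$ (Theorem 4.5).

The closest negative results that we know concern other methods, namely reweighted least squares [1] and factorized formulations [10,21]. We borrow from [2,5] the device of an operator that is an isometry orthogonally to a one-dimensional kernel. The success of the case $\theta=1$ is in line with the theory of multi-stage convex relaxation [22]. The new ingredients are a neighborhood that is invariant for all ordered smoothing vectors, and an analysis of the smoothed iteration that meets the resulting lower bound.

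Section 2 collects the basic properties of (1.2). Section 3 proves the lower bound and gives a matrix completion example. Section 4 proves the matching guarantee, and Section 5 concludes.

## 2 Preliminaries

We assume $1\le r\le n\le m$ and set $\sigma_i(X)=0$ for $i>n$. The sum of the first $j$ terms of a singular value decomposition (SVD) of $X$ is written $X_{[j]}$. We often use Mirsky's inequality [11]:

$$\sum_i(\sigma_i(X)-\sigma_i(Y))^2\le\|X-Y\|^2.\tag{2.1}$$

**Definition 2.1** *The restricted isometry constant $\delta_s$ of $\mathcal A$ is the least $\delta\ge0$ such that $(1-\delta)\|X\|^2\le\|\mathcal A(X)\|^2\le(1+\delta)\|X\|^2$ whenever $\operatorname{rank}(X)\le s$.*

For $w>0$ and $\beta\ge0$, let
$$h_w(\beta)=\arg\min_{x\ge0}\Big\{\tfrac12(x-\beta)^2+\tfrac w\theta x^\theta\Big\}.$$

**Lemma 2.2** *Let $x\in h_w(\beta)$ and $d=\beta-x$. Then $0\le d\le(2w/\theta)^{1/(2-\theta)}$, and $d=wx^{\theta-1}$ if $x>0$. The set $h_w(\beta)$ has at most one positive element.*

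*Proof* Clearly $x\le\beta$. Comparing $x$ with $\beta$ gives $\frac12d^2\le\frac w\theta(\beta^\theta-x^\theta)\le\frac w\theta d^\theta$. A positive minimizer is a zero of $x-\beta+wx^{\theta-1}$. This function is strictly convex or strictly increasing, so it has at most two zeros. Two positive minimizers would give three zeros by Rolle's theorem. □

**Definition 2.3** *For $0<w_1\le\dots\le w_n$, the set $\mathcal H_w(B)$ consists of all matrices $\sum_ix_iu_iv_i^\top$, where $B=\sum_i\beta_iu_iv_i^\top$ is an SVD with $\beta_i=\sigma_i(B)$ and $x_i\in h_{w_i}(\beta_i)$. We write $d_i=\beta_i-x_i$.*

We may assume $x_1\ge\dots\ge x_n$. Indeed, if $i<j$ and $x_i<x_j$, the optimality of $x_i$ and $x_j$ gives
$$(x_j-x_i)(\beta_i-\beta_j)+(w_j-w_i)(x_j^\theta-x_i^\theta)/\theta\le0.$$
Then $\beta_i=\beta_j$ and $w_i=w_j$, and the two indices can be exchanged. By (2.1), every element of $\mathcal H_w(B)$ therefore minimizes $\frac12\|X-B\|^2+\frac1\theta\sum_iw_i\sigma_i^\theta(X)$.

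A smoothing vector $\epsilon$ is *ordered* if $\epsilon_1\ge\dots\ge\epsilon_n>0$. For $p<\theta$, this is exactly the condition under which the weights in (1.2) are nondecreasing for every $X^k$, as the closed-form solution [14, Lemma 2.4] requires. A sequence of ordered vectors is *admissible* if it is component-wise non-increasing and tends to zero.

**Algorithm 1** (local $\theta$ approximation)

- **Initialize:** Choose $X^0$ and $L>0$, and set $k=0$.
- **Step 1.** Choose an ordered vector $\epsilon^k$ and compute
$$B^k=X^k-\tfrac1L\nabla f(X^k),\qquad w_i^k=\tfrac{\lambda p}{L}\big(\sigma_i^\theta(X^k)+\epsilon_i^k\big)^{p/\theta-1},\qquad X^{k+1}\in\mathcal H_{w^k}(B^k).$$
- **Step 2.** Increase $k$ by one and repeat Step 1.

For $\theta=1/2$ this is SVHT. The next lemma is the descent argument of [9,14], written for general $\theta$. Let
$$F_\epsilon(X)=f(X)+\lambda\sum_i(\sigma_i^\theta(X)+\epsilon_i)^{p/\theta}.$$

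**Lemma 2.4** *Let $L>L_f$ and let $\{\epsilon^k\}$ be component-wise non-increasing.*

(i) *$F_{\epsilon^k}(X^k)$ is non-increasing, $\{X^k\}$ is bounded, and $\|X^{k+1}-X^k\|\to0$.*

(ii) *If $\epsilon^k\to0$, every accumulation point has an SVD $X=\sum_ix_iu_iv_i^\top$ such that*
$$-\nabla f(X)=\sum_iy_iu_iv_i^\top,\qquad y_i\ge0,\qquad y_i=\lambda px_i^{p-1}\ \text{ if }x_i>0.\tag{2.2}$$

*Proof* Comparing $X^{k+1}$ with $X^k$ in (1.2) gives
$$f(X^{k+1})-f(X^k)+\frac L\theta\sum_iw_i^k\big(\sigma_i^\theta(X^{k+1})-\sigma_i^\theta(X^k)\big)\le-\frac{L-L_f}2\|X^{k+1}-X^k\|^2.$$
Since $z\mapsto z^{p/\theta}$ is concave and $\epsilon^{k+1}\le\epsilon^k$, the left side is at least $F_{\epsilon^{k+1}}(X^{k+1})-F_{\epsilon^k}(X^k)$. Together with $F_\epsilon(X)\ge\lambda\|X\|_p^p$, this proves (i).

For (ii), take a subsequence along which $X^k\to X$ and the singular vectors of $B^k$ converge. Then $X^{k+1}\to X$ and $\sum_iLd_iu_iv_i^\top=L(B^k-X^{k+1})\to-\nabla f(X)$. Lemma 2.2 identifies the coefficients. □

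## 3 Lower bound for SVHT algorithm

In this section $0<p\le\theta<1$ and $m=n\ge2$.

### 3.1 An invariant neighborhood

Let $\|N\|=1$ and $\mathcal P(X)=X-\langle X,N\rangle N$. Let $Z$ have rank $n-1$, with unit vectors $u_0,v_0$ satisfying $Z^\top u_0=Zv_0=0$. Assume $\nu:=u_0^\top Nv_0>0$, and note that $\nu\le1$. Define

$$\xi=\sigma_{n-1}(Z),\qquad R=\frac{\nu\xi}{48},\qquad c_0=\frac{\nu^2}{120},\qquad \rho=\frac\xi2\Big(\frac{c_0}{\sqrt n}\Big)^{\frac1{1-\theta}}.\tag{3.1}$$

Then $\rho\le c_0\xi/2=\nu R/5$. Let $\mathcal B=\{X:\|X-Z\|\le R\}$ and

$$V(X)=\sigma_n(X)+\|\mathcal P(X-Z)\|,\qquad \mathcal T=\{X\in\mathcal B:V(X)\le\rho\}.$$

The set $\mathcal T$ is a neighborhood of $Z$. Neither $V$ nor $\mathcal T$ depends on the weights.

**Lemma 3.1** (i) *There is a smooth function $\zeta$ on $\mathcal B$ with $|\zeta|=\sigma_n$, $\nabla\zeta(X)=\pm u_nv_n^\top$ and $\|\mathcal P(\nabla\zeta(X))\|\le1-c_0$. Here $u_n,v_n$ are the last singular vectors of $X$.*

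(ii) *$\|X-Z\|\le3V(X)/\nu$ for $X\in\mathcal B$.*

(iii) *If $X\in\mathcal T$, then $Z+t(X-Z)\in\mathcal T$ for $0\le t\le1$.*

*Proof* (i) On $\mathcal B$ we have $\sigma_n\le R<\xi-R\le\sigma_{n-1}$. Hence $\sum_{i<n}\log\sigma_i$ is smooth there, with gradient $\sum_{i<n}\sigma_i^{-1}u_iv_i^\top$. Put $\zeta(X)=\pm\det X/\prod_{i<n}\sigma_i(X)$. The gradient of the determinant is $\pm\sum_i(\prod_{j\ne i}\sigma_j)u_iv_i^\top$, so the quotient rule gives $\nabla\zeta=\pm u_nv_n^\top$. Fix the sign of $\zeta$ by requiring $\nabla\zeta(Z)=u_0v_0^\top$.

Since $\|Zv_n\|\le2R$, the component of $v_n$ orthogonal to $v_0$ has norm at most $2R/\xi$. Thus $v_n$ is within $2\sqrt2R/\xi$ of $\pm v_0$, and likewise $u_n$ of $\pm u_0$. By continuity of $\nabla\zeta$,

$$\|\nabla\zeta(X)-u_0v_0^\top\|\le4\sqrt2R/\xi\le\nu/8.\tag{3.2}$$

Consequently $\langle\nabla\zeta,N\rangle\ge\nu/2$ and $\|\mathcal P(\nabla\zeta)\|\le(1-\nu^2/4)^{1/2}\le1-c_0$.

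(ii) Let $E=X-Z$. Then $\zeta(X)=\langle G,E\rangle$, where $G$ is the average of $\nabla\zeta$ on the segment from $Z$ to $X$. Splitting $E=\langle E,N\rangle N+\mathcal P(E)$ gives $\frac\nu2|\langle E,N\rangle|\le V(X)$. Since also $\|\mathcal P(E)\|\le V(X)$, the claim follows.

(iii) For $0<t<1$, let $G_1,G_2$ be the averages of $\nabla\zeta$ on the parts of this segment before and after $Z+tE$. Then
$$\zeta(Z+tE)=t\zeta(X)+t(1-t)\langle G_1-G_2,E\rangle.$$
By (3.2) and (ii), $V(Z+tE)\le tV(X)+(1-t)\frac\nu4\|E\|\le V(X)$. □

**Lemma 3.2** *Let $X\in\mathcal T$, $0<\gamma\le1$ and $B=X-\gamma\mathcal P(X-Z)$. If $0<w_1\le\dots\le w_n$ and*
$$w_{n-1}\le\tfrac12\gamma\theta\rho^{2-\theta},\tag{3.3}$$
*then $\mathcal H_w(B)\subset\mathcal T$.*

*Proof* Put $g=\|\mathcal P(X-Z)\|$. By Lemma 3.1(ii), $\|B-Z\|\le\|X-Z\|\le3R/5$. Lemma 3.1(i) gives $|\zeta(B)-\zeta(X)|\le(1-c_0)\gamma g$. Since $\|\mathcal P(B-Z)\|=(1-\gamma)g$, we obtain

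$$\beta_n\le V(B)\le V(X)-c_0\gamma g\le\rho.\tag{3.4}$$

Write $X^+\in\mathcal H_w(B)$ as $X^+=B-d_nu_nv_n^\top-S$, where $S=\sum_{i<n}d_iu_iv_i^\top$. For $i<n$, Lemma 2.2 and (3.3) give $d_i\le\rho$. Hence $x_i\ge\xi-R-\rho\ge\xi/2$ and $d_i=w_ix_i^{\theta-1}$. By (3.1) and (3.3),

$$\|S\|\le\sqrt n\,w_{n-1}(\xi/2)^{\theta-1}=c_0w_{n-1}\rho^{\theta-1}\le c_0\gamma\rho/2.\tag{3.5}$$

Therefore $\|X^+-Z\|\le3R/5+2\rho\le R$, so $X^+\in\mathcal B$. Moreover, $\sigma_n(X^+)=\beta_n-d_n$ and $\|\mathcal P(u_nv_n^\top)\|\le1-c_0$. With (3.4), this yields

$$V(X^+)\le V(X)-c_0(\gamma g+d_n)+\|S\|.\tag{3.6}$$

If $x_n>0$, then $x_n\le\rho$ and $d_n=w_nx_n^{\theta-1}\ge w_{n-1}\rho^{\theta-1}$. By (3.5) and (3.6), $V(X^+)\le V(X)\le\rho$.

If $x_n=0$, then $d_n=\beta_n\ge\sigma_n(X)-\gamma g$. Thus $\gamma g+d_n\ge\max\{\gamma g,\sigma_n(X)\}\ge\gamma V(X)/2$, and
$$V(X^+)\le(1-c_0\gamma/2)V(X)+c_0\gamma\rho/2\le\rho.\qquad\square$$

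The first case is where $\theta<1$ matters. The slope of $x^\theta$ is unbounded at zero, so one small singular value outweighs all the others, however small the weights are.

Define

$$\lambda_*=\frac12\rho^{2-\theta}\Big(\frac\xi2\Big)^{\theta-p}=\frac12\Big(\frac\xi2\Big)^{2-p}\Big(\frac{c_0}{\sqrt n}\Big)^{\frac{2-\theta}{1-\theta}}.\tag{3.7}$$

If $X^k\in\mathcal T$ and $\gamma=1/L$, then $w_{n-1}^k\le\gamma\lambda p(\xi/2)^{p-\theta}$ for every $\epsilon^k$. Hence

$$X^k\in\mathcal T\ \text{ and }\ \lambda\le\lambda_*\quad\Longrightarrow\quad w^k\text{ satisfies (3.3)}.\tag{3.8}$$

### 3.2 Construction of the example

**Theorem 3.3** *Let $0<p\le\theta<1$ and $0<\delta<1$. There is $c=c(p,\theta,\delta)>0$ with the following property. For every integer $s\ge1$, there are $n>4s$, a rank-one matrix $M\in\mathbb R^{n\times n}$ with $\|M\|=1$, an operator $\mathcal A:\mathbb R^{n\times n}\to\mathbb R^{n^2-1}$ with $L_f=1$ and $\delta_s\le\delta$, and a neighborhood $\mathcal T$ of the least-norm solution $\mathcal A^*(b)$, such that*
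$$\operatorname{rank}(X^k)\ge n-1,\qquad\|X^k-M\|\ge\sqrt\delta/4\qquad\text{for all }k\ge1\tag{3.9}$$
*holds for every sequence generated by Algorithm 1 with $L\ge1$ in each of the following cases:*

(i) *$X^0\in\mathcal T$ and $\lambda\le cs^{-\omega}$;*

(ii) *$X^0=0$, $\epsilon_n^0\ge s^{-\theta/2}$ and $\lambda\le cL^{p-2}s^{-\omega}$.*

*Proof* Put
$$a=\delta/4,\qquad n=2+\lceil s/a\rceil,\qquad z=1-a-a^2,\qquad \xi=\sqrt{az/(n-2)}.$$
Then $\xi\le a/\sqrt s<z$. Define
$$u=(\sqrt{1-a^2},0,\dots,0,a)^\top,\qquad M=uu^\top,\qquad Z=\operatorname{Diag}(z,\xi,\dots,\xi,0).$$
Up to a permutation of the coordinates,
$$M-Z=\begin{pmatrix}a&a\sqrt{1-a^2}\\ a\sqrt{1-a^2}&a^2\end{pmatrix}\oplus(-\xi I_{n-2}).$$
Hence $\langle Z,M-Z\rangle=az-(n-2)\xi^2=0$ and
$$\kappa^2:=\|M-Z\|^2=a+2a^2-a^3-a^4\ge a.$$

Let $N=(M-Z)/\kappa$, and let $\mathcal A(X)$ list the inner products of $X$ with an orthonormal basis of $N^\perp$. Then $\mathcal A^*\mathcal A=\mathcal P$, $\mathcal A^*(b)=Z$ and $\nabla f(X)=\mathcal P(X-Z)$. The $2\times2$ block above has squared norm at most $3a^2$, so
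$$\delta_s=\max_{\|X\|=1,\ \operatorname{rank}(X)\le s}\langle X,N\rangle^2=\sum_{i\le s}\sigma_i^2(N)\le\frac{3a^2+s\xi^2}{a}\le\delta.$$

Section 3.1 applies with $\nu=N_{nn}=a^2/\kappa$, which depends only on $\delta$. Both $n$ and $\xi^{-2}$ are at most a multiple of $s$ depending only on $\delta$. Since
$$\frac{2-p}2+\frac{2-\theta}{2(1-\theta)}=\omega,$$
formula (3.7) gives $\lambda_*\ge cs^{-\omega}$. Put $\gamma=1/L$.

In case (i), Lemma 3.2 and (3.8) give $X^k\in\mathcal T$ for all $k$.

In case (ii), put $t_k=1-(1-\gamma)^k$. We prove by induction that $X^k=t_k\tilde X^k$ with $\tilde X^k\in\mathcal T$, starting from $\tilde X^0=Z$. Since $\mathcal P(Z)=Z$,
$$B^k/t_{k+1}=W-\gamma\mathcal P(W-Z),\qquad\text{where}\quad W=Z+\frac{t_k}{t_{k+1}}(\tilde X^k-Z).$$
By Lemma 3.1(iii), $W\in\mathcal T$. By homogeneity, $X^{k+1}/t_{k+1}\in\mathcal H_{\tilde w}(B^k/t_{k+1})$ with $\tilde w=t_{k+1}^{\theta-2}w^k$.

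We have $\sigma_{n-1}^\theta(X^k)+\epsilon_{n-1}^k\ge(\gamma\xi/2)^\theta$. For $k=0$ this follows from the assumption on $\epsilon^0$, and for $k\ge1$ from $t_k\ge\gamma$. Hence
$$\tilde w_{n-1}\le\gamma\lambda L^{2-p}p(\xi/2)^{p-\theta}.$$
As $\lambda L^{2-p}\le\lambda_*$, the vector $\tilde w$ satisfies (3.3), and Lemma 3.2 completes the induction.

In both cases, $X^k\in t\mathcal B$ for some $t\in(0,1]$ when $k\ge1$. This gives the rank bound. Since $\langle Z,N\rangle=0$, it also gives
$$\|X^k-M\|\ge\langle M-X^k,N\rangle\ge\kappa-R\ge\sqrt a/2=\sqrt\delta/4.\qquad\square$$

**Remark 3.4** The smoothing vectors in Theorem 3.3 need not be monotone in $k$, and they may be chosen adaptively. In case (i), the parameters $L\ge1$ and $\lambda\le cs^{-\omega}$ may also change at every iteration.

### 3.3 Application to matrix completion

The same obstruction occurs in matrix completion when only the diagonal is missing. Let $n\ge12$ be even, $\mathbf 1=(1,\dots,1)^\top$ and $v=(1,-1,\dots,1,-1)^\top$. Set
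$$M=\mathbf 1\mathbf 1^\top+\frac1{n-1}vv^\top,\qquad f(X)=\tfrac12\|P_\Omega(X-M)\|^2,$$
where $P_\Omega$ replaces the diagonal entries by zero.

**Proposition 3.5** *The rank-two matrix $M$ is the unique completion of minimum nuclear norm. However, there is $\lambda_*=\lambda_*(n,p,\theta)>0$ such that Algorithm 1 with $X^0=P_\Omega(M)$, $\lambda\le\lambda_*$, $L\ge1$ and $\epsilon_1^k=\dots=\epsilon_n^k$ satisfies*
$$\operatorname{rank}(X^k)\ge n-1,\qquad |X^k_{ii}|\le\frac{M_{ii}}{48n}\qquad\text{for all }i,k.$$

*Proof* Let $\Pi$ be the orthogonal projector onto $\operatorname{span}\{\mathbf 1,v\}$, and let $Q=I-\Pi$. Since $\Pi_{ii}=2/n$, every diagonal matrix $D$ satisfies $|\operatorname{tr}(\Pi D)|\le\frac2n\|D\|_*$ and $\|D-QDQ\|_*\le2\sqrt{2/n}\,\|D\|_*$. Thus
$$\|M+D\|_*\ge\operatorname{tr}(\Pi(M+D))+\|QDQ\|_*\ge\|M\|_*+\big(1-2/n-2\sqrt{2/n}\big)\|D\|_*.$$
The last coefficient is positive for $n\ge12$, which proves the first claim.

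Let $\xi=M_{ii}=n/(n-1)$. The matrix $Z=P_\Omega(M)=M-\xi I$ has eigenvalue $(n-2)\xi$ on $\mathbf 1$, eigenvalue $0$ on $v$, and eigenvalue $-\xi$ on the range of $Q$. Apply Section 3.1 with $N=I/\sqrt n$, so that $\nu=1/\sqrt n$.

Matrices in $\mathcal S=\operatorname{span}\{I,\mathbf 1\mathbf 1^\top,vv^\top\}$ have constant diagonal. Hence $\nabla f(X)=\mathcal P(X-Z)$ on $\mathcal S$. If $X^k\in\mathcal S\cap\mathcal T$, then $B^k\in\mathcal S\cap\mathcal B$, and $X^{k+1}\in\mathcal T$ by Lemma 3.2 and (3.8).

For both $X^k$ and $B^k$, the singular values with indices $2,\dots,n-1$ coincide and belong to the range of $Q$. Their weights therefore coincide, and by Lemma 2.2 so do the positive numbers $x_2,\dots,x_{n-1}$. Thus $X^{k+1}\in\mathcal S$. By induction all iterates lie in $\mathcal S\cap\mathcal T$. This gives the rank bound and $|X^k_{ii}|\le R/\sqrt n=\xi/(48n)$. □

## 4 A matching recovery guarantee

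We return to a general operator $\mathcal A$ and allow $p\le\theta\le1$.

### 4.1 Scheme of two-stage smoothing

Recall that $\tau=\lambda^{1/(2-p)}$ and $\mu\ge\max\{\|M\|_*/r,\tau\}$. For $s\ge4r$, define

$$K=s/r,\qquad\eta=\max\{\mu/\sqrt K,\tau\},\qquad t=(\lambda\eta^{p-\theta})^{1/(2-\theta)}.$$

Then $t\le\tau\le\eta\le\mu$. The smoothing vectors are chosen as follows.

- **Stage 1.** Use $\epsilon_i^k=\eta^\theta$ for all $i$, up to and including the first index $k=k_0$ at which
$$\|X^{k+1}-X^k\|\,(\|X^{k+1}\|+r\mu)\le rt^2.\tag{4.1}$$
- **Stage 2.** For $k>k_0$, use any admissible sequence with $\epsilon_1^{k_0+1}\le(\tau n^{-1/p})^\theta$.

If $L>L_f$, Lemma 2.4(i) shows that $k_0$ is finite. The whole sequence $\{\epsilon^k\}$ is then admissible.

### 4.2 Recovery analysis

In this subsection we assume $L>L_f$ and (1.4). The notation $A\lesssim B$ means $A\le C'B$, where $C'$ depends only on $p,\theta,L$ and not on the constant $C$ in (1.4). We take $C\ge4$ sufficiently large in terms of $p,\theta,L$. Note that $K\ge C$.

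For a matrix $X$, write $x_i=\sigma_i(X)$, $E=X-M$ and $e=\|E\|/\sqrt r$. The first lemma is a variant of the usual splitting into large and small singular values [3,15].

**Lemma 4.1** *Let $0<q\le1$, $0<\bar\eta\le\infty$, $\Sigma=\sum_{i>r}\min\{x_i,\bar\eta\}^q$ and $\psi=(2\Sigma/s)^{1/q}$. If $\psi<\bar\eta$, then*
$$e\lesssim\|\mathcal A(E)\|/\sqrt r+\sqrt K\,\psi.$$

*Proof* We have $\min\{x_{s-r},\bar\eta\}^q\le\Sigma/(s-2r)\le\psi^q$, so $x_{s-r}\le\psi$. Hence $T=X-X_{[s-r]}$ satisfies $\|T\|^2\le\psi^{2-q}\Sigma\le s\psi^2$. Since $\operatorname{rank}(E-T)\le s$,
$$\|E\|\le\sqrt2\,\|\mathcal A(E-T)\|+\|T\|\le\sqrt2\,\|\mathcal A(E)\|+(1+\sqrt{2L})\sqrt s\,\psi.\qquad\square$$

**Lemma 4.2** *The matrix $X=X^{k_0+1}$ satisfies $e\lesssim t$ and $\operatorname{rank}(X)\lesssim r$.*

*Proof* We first check that

$$\chi:=(\mu/t)^{1-\theta}K^{\theta/2-1}\le C^{-1/2}.\tag{4.2}$$

If $\eta=\tau$, then $t=\tau\ge\mu/\sqrt K$, so $\chi\le K^{-1/2}$. If $\eta=\mu/\sqrt K$, then $(\mu/t)^{2-\theta}=(\mu/\tau)^{2-p}K^{(p-\theta)/2}$. By (1.3) and (1.4),
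$$\chi^{2(2-\theta)}=\big((\mu/\tau)^\alpha/K\big)^{(3-p)(1-\theta)+1}\le C^{-(2-\theta)}.$$
This proves (4.2).

Let $\Delta=X-X^{k_0}$ and $S=B^{k_0}-X=\sum_id_iu_iv_i^\top$. By (4.1), $\|\Delta\|\le t$ and $\|\Delta\|\|E\|\le rt^2$. The definition of $B^{k_0}$ gives

$$LS=-\mathcal A^*\mathcal A(E)-(LI-\mathcal A^*\mathcal A)(\Delta).\tag{4.3}$$

Taking the inner product with $E$ yields $\|\mathcal A(E)\|^2+L\langle S,E\rangle\le Lrt^2$.

Since $w_i^{k_0}\le pt^{2-\theta}/L$, Lemma 2.2 gives $d_i\lesssim t$. Also $\langle S,X_{[r]}\rangle\ge0$, and
$$\|X_{[r]}-M\|_*\le\sqrt{2r}\,\|X_{[r]}-M\|\le2\sqrt{2r}\,\|E\|\le3re.$$
Therefore
$$\sum_{i>r}d_ix_i-\langle S,E\rangle=\langle S,M-X_{[r]}\rangle\le\big(\max_id_i\big)\min\{r\mu,3re\}.$$
With $D=\max\{t,\min\{\mu,e\}\}\le\mu$, we conclude that

$$\|\mathcal A(E)\|^2+\sum_{i>r}d_ix_i\lesssim rtD.\tag{4.4}$$

Next, $\sigma_i(X^{k_0})\le x_i+\eta$, and the function $z\mapsto z(z+2\eta^\theta)^{p/\theta-1}$ is increasing on $[0,\infty)$. Hence

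$$d_ix_i=w_i^{k_0}x_i^\theta\ge\frac{\lambda p}Lx_i^\theta(x_i^\theta+2\eta^\theta)^{p/\theta-1}\ge\frac p{3L}t^{2-\theta}\min\{x_i,\eta\}^\theta.\tag{4.5}$$

Take $q=\theta$ and $\bar\eta=\eta$ in the definitions of Lemma 4.1. By (4.4) and (4.5), $\Sigma\lesssim rt^{\theta-1}D$. Since $D\le\mu$,
$$(\sqrt K\,\psi)^\theta\lesssim K^{\theta/2-1}t^{\theta-1}D\le\chi D^\theta.$$
For large $C$, (4.2) now gives $\psi<\mu/\sqrt K\le\eta$. Lemma 4.1 thus applies and yields
$$e\lesssim\sqrt{tD}+\chi^{1/\theta}D.$$
As $D\le t+e$ and $\chi$ is small, it follows that $D\lesssim t$. Hence $e\lesssim t$ and $\Sigma\lesssim rt^\theta$.

The bound on $\Sigma$ shows that only $O(r)$ singular values of $X$ exceed $t$. If $0<x_i\le t$, then $d_i\ge pt/(3L)$ by (4.5). There are only $O(r)$ such indices, because (4.3) gives $\|S\|\le\|E\|+\|\Delta\|\lesssim\sqrt r\,t$. □

**Theorem 4.3** *Let $0<p<1$, $p\le\theta\le1$ and $L>L_f$. There is $C=C(p,\theta,L)$ such that, under (1.4), every sequence generated by Algorithm 1 with two-stage smoothing, from any $X^0$, has the following properties.*

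(i) *$\|X^k-M\|\le C\sqrt r\,\tau$ for all $k>k_0$.*

(ii) *Every accumulation point has rank at most $Cr$.*

(iii) *If $\sigma_r(M)\ge Cr^{1/(2-2p)}\tau$, every accumulation point $X$ has rank exactly $r$ and satisfies $\|X-M\|\le8\sqrt r\,\lambda\,\sigma_r^{p-1}(M)$.*

*Proof* (i) For $X=X^{k_0+1}$, Lemma 4.2, (2.1) and Hölder's inequality give $f(X)\lesssim r\tau^2$ and
$$\|X\|_p^p-\|M\|_p^p\le\sum_i|x_i-\sigma_i(M)|^p\lesssim r\tau^p.$$
The choice of $\epsilon^{k_0+1}$ gives $F_{\epsilon^{k_0+1}}\le F+\lambda\tau^p$. Since $\lambda\tau^p=\tau^2$, Lemma 2.4(i) shows that $F(X^k)-F(M)\lesssim r\tau^2$ for all $k>k_0$. The same bound holds at accumulation points.

Let $X$ be any matrix satisfying this bound. Since $\sum_{i\le r}|x_i-\sigma_i(M)|^p\le re^p$,

$$\|\mathcal A(E)\|^2+\lambda\sum_{i>r}x_i^p\lesssim\lambda r(e^p+\tau^p).\tag{4.6}$$

If $e\ge\tau$, Lemma 4.1 with $q=p$ and $\bar\eta=\infty$ gives
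$$e\lesssim(\lambda e^p)^{1/2}+K^{1/2-1/p}e.$$
For large $C$ the last term can be absorbed. Thus $e\lesssim\tau$ in every case.

(ii) Let $X$ be an accumulation point. By (4.6), only $O(r)$ of its singular values exceed $\tau$. If $0<x_i\le\tau$, then $y_i\ge p\tau$ in (2.2). There are only $O(r)$ such indices, because $\sum_iy_i^2\le L^2\|E\|^2\lesssim r\tau^2$.

(iii) Put $\bar\sigma=\sigma_r(M)$. For large $C$, the estimates just proved give $\operatorname{rank}(E)\le s$ and $\|E\|\le\min\{\bar\sigma/2,\bar\sigma/(16L)\}$. Hence $y_i\le2\lambda\bar\sigma^{p-1}$ for $i\le r$. Also $0\le y_i\le L\|E\|$ for all $i$.

For $i>r$ we have $X_{[r]}v_i=0$ and $X_{[r]}^\top u_i=0$. Writing $M=MM^\dagger M$, with $M^\dagger$ the pseudoinverse, we get
$$\sum_{i>r}|u_i^\top Mv_i|\le\frac1{\bar\sigma}\sum_{i>r}\|M^\top u_i\|\|Mv_i\|\le\frac{\|M-X_{[r]}\|^2}{\bar\sigma}\le\frac{4\|E\|^2}{\bar\sigma}.$$
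By the RIP and (2.2), dropping the nonpositive terms $-y_ix_i$ for $i>r$,
$$\tfrac12\|E\|^2\le\|\mathcal A(E)\|^2=-\sum_iy_iu_i^\top Ev_i\le2\sqrt r\,\lambda\bar\sigma^{p-1}\|E\|+\frac{4L\|E\|^3}{\bar\sigma}.$$
The last term is at most $\|E\|^2/4$. Therefore $\|E\|\le8\sqrt r\,\lambda\bar\sigma^{p-1}\le8C^{p-1}\tau$.

If $x_{r+1}>0$, then $x_{r+1}\le\|E\|$ gives $\lambda p\|E\|^{p-1}\le y_{r+1}\le L\|E\|$. This means $\|E\|\ge(p/L)^{1/(2-p)}\tau$, which is impossible for large $C$. Since $x_r\ge\bar\sigma/2$, the rank is exactly $r$. □

### 4.3 Comparison with IRL$_1$ and best attainable accuracy

**Corollary 4.4** *Let $0<p\le\theta<1$.*

(i) *Theorem 4.3(i) fails if $\alpha$ in (1.4) is replaced by a smaller exponent, whatever rule is used to choose the ordered smoothing vectors.*

(ii) *Take the example of Theorem 3.3 with $\delta\le1/2$, $s$ sufficiently large, $L=2$, $X^0\in\mathcal T$ and any $\lambda\le cs^{-\omega}$. Then Algorithm 1 satisfies (3.9). In contrast, every accumulation point of IRL$_1$ with two-stage smoothing ($r=\mu=1$) has rank one and error at most $8\lambda$.*

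*Proof* For (i), take that example with $\delta=1/2$, $r=\mu=1$ and $\lambda=cs^{-\omega}$. If $\alpha'<\alpha$, then $\tau^{-\alpha'}=o(s)$ and $\tau\to0$ as $s\to\infty$. The weakened condition thus holds for large $s$, while the error stays at least $\sqrt\delta/4$. For (ii), apply Theorem 3.3(i), and Theorem 4.3(iii) with $\theta=1$ and $\alpha=0$. □

Finally, we allow $\lambda$ to be tuned as well.

**Theorem 4.5** *Let $0<p\le\theta<1$ and $0<\delta\le1/2$. Put $\varepsilon(1,s)=s^{-\omega}$ and $\varepsilon(r,s)=(r/s)^{\omega/(2-p)}$ for $r\ge2$. There are $C_1=C_1(p,\theta)$ and $c_1=c_1(p,\theta,\delta)>0$ such that the following statements hold.*

(i) *Let $L_f\le2$, $\delta_s\le1/2$, $s\ge C_1r$ and $1\le\operatorname{rank}(M)\le r$. With $L=3$, a suitable $\lambda$ and two-stage smoothing, every accumulation point from every $X^0$ satisfies $\|X-M\|\le C_1\varepsilon(r,s)\|M\|$.*

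(ii) *In the example of Theorem 3.3, for all $\lambda>0$, $L>1$, $X^0\in\mathcal T$ and admissible $\{\epsilon^k\}$, every accumulation point satisfies $\|X-M\|\ge c_1\varepsilon(1,s)\|M\|$.*

(iii) *For $s\ge r\ge2$, there is an instance with $L_f=1$, $\delta_s\le\delta$ and target rank at most $r$ with the following property. For all $\lambda>0$, $L>1$ and admissible $\{\epsilon^k\}$ with equal components, some sequence generated from $\mathcal A^*(b)$ has relative error at least $c_1\varepsilon(r,s)$ at every accumulation point.*

*Proof* (i) Apply Theorem 4.3 with $\mu=\|M\|/\sqrt r$ and $\tau=\mu(Cr/s)^{1/\alpha}$. Part (i) of that theorem gives the bound for $r\ge2$. For $r=1$ and large $s$, part (iii) gives error at most $8\lambda\mu^{p-1}=8(C/s)^\omega\|M\|$.

(ii) If $\lambda\le\lambda_*$, the proof of Theorem 3.3 gives (3.9). Let $\lambda>\lambda_*$. We may assume $\|X-M\|<1$, so that $0<x_1<2$. By (2.2),
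$$\|X-M\|\ge\|\nabla f(X)\|\ge y_1\ge p\lambda_*/2\ge\tfrac12pc\,s^{-\omega}.$$

(iii) Let $j=\lfloor r/2\rfloor$. Take $M,N,Z,\mathcal T,\lambda_*$ from the proof of Theorem 3.3 for the order $s'=\lceil s/j\rceil\le4s/r$. Put $g=(p\lambda_*/2)^{1/(2-p)}$, so that $g\le\xi/4$ by (3.7). Define
$$\hat M=(M\oplus g)\otimes I_j,\qquad\hat N=(N\oplus0)\otimes I_j/\sqrt j.$$
Measure $\hat M$ by an orthonormal basis of $\hat N^\perp$. Then $\operatorname{rank}(\hat M)\le r$, $\|\hat M\|^2\le2j$ and $\delta_s\le\sum_{i\le s'}\sigma_i^2(N)\le\delta$. The initial point is $(Z\oplus g)\otimes I_j$.

First let $\lambda\le\lambda_*$. Suppose that the current iterate is $(X^k\oplus g_k)\otimes I_j$ with $X^k\in\mathcal T$ and $0\le g_k\le g$. With $\gamma=1/L$, the gradient step gives
$$\Big(\big(X^k-\gamma\mathcal P(X^k-Z)\big)\oplus\big((1-\gamma)g_k+\gamma g\big)\Big)\otimes I_j.$$
The weights are constant on consecutive groups of $j$ indices. We may therefore take the SVD blockwise and threshold the $j$ copies identically.

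Both before and after the gradient step, the first $n-1$ groups of singular values come from the first summand. That summand is thus thresholded with nondecreasing weights satisfying (3.3). By Lemmas 3.2 and 2.2, the next iterate has the same form. Hence the error stays at least $\sqrt{j\delta}/4$.

Now let $\lambda>\lambda_*$, and let $X$ be any accumulation point. For $j<i\le2j$ we have $\sigma_i(\hat M)=g$. Either $|x_i-g|\ge g$, or $0<x_i<2g$ and $y_i\ge\lambda p(2g)^{p-1}\ge g$. By (2.1) and (2.2),
$$jg^2\le\|X-\hat M\|^2+\|\nabla f(X)\|^2\le2\|X-\hat M\|^2.$$
The relative error is therefore at least $g/2\ge c_1(r/s)^{\omega/(2-p)}$. □

## 5 Conclusion

For noiseless least squares with fixed $\lambda$ and ordered smoothing vectors, we determined the exponent in the RIP order that SVHT needs in order to reach the recovery bound of global minimizers from every initial point. For $0<p\le1/2$ it is $(4-2p)/(5-p)$, whereas for IRL$_1$ it is zero. Hence the stationarity theorem of [14] cannot be upgraded to such a recovery theorem for all $\lambda$ under RIP of order $O(r)$.

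These are worst-case results, and they do not conflict with good performance on random data. The lower bounds do not cover continuation from a large $\lambda$ or explicit rank truncation, and for $X^0=0$ they require the conditions of Theorem 3.3(ii). We have not determined the sharp dependence on $L$.
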